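# Polyhedral results for cardinality constrained concave submodular minimization with arbitrary weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set $\mathcal P=\{(w,x)\in\mathbb R\times\{0,1\}^n: w\ge f(a'x),\ e'x\le k\}$, where $f$ is concave, $a$ is nonnegative and $e$ is the all-ones vector. For identical weights, Yu and Ahmed described $\operatorname{conv}(\mathcal P)$ by inequalities whose coefficients are linear in $f$. For arbitrary weights, we give a closed-form family that implies every inequality which is linear in $f$ and valid for all concave $f$. The family can be separated exactly in $O((n+dk)\log n)$ time, where $d$ is the number of distinct weights. It describes the convex hull for every concave $f$ if and only if $k\in\{1,n\}$ or the positive weights, apart from one largest, are all equal. For all weights, and all nondecreasing concave $f$ with $f(0)\ge0$, it gives the convex envelope to within the factor $1/(1-(1-1/k)^k)<1.582$. This factor is sharp for every $k$.

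## 1 Introduction

Models with economies of scale or risk aversion often minimize a sum of terms $f(a'x)$ over binary vectors, where $f$ is concave and $a\ge0$. Examples are concave cost facility location and mean-risk optimization [1, 13]. When the constraints imply a cardinality bound, each term gives rise to the set

$$\mathcal P=\{(w,x)\in\mathbb R\times\{0,1\}^n:\ w\ge f(a'x),\ e'x\le k\},\qquad 1\le k\le n. \tag{1}$$

Without the bound, the convex hull is given by the extended polymatroid inequalities (EPI) [3, 7]. With the bound and identical weights, Yu and Ahmed [13] proved that it is given by their separation inequalities (SI), which can be separated in $O(n\log n)$ time. In both families the coefficients are fixed linear combinations of values of $f$. We determine how far such inequalities reach when the weights are arbitrary.

Our contributions are as follows.

1. We introduce *interpolation inequalities*, which include EPI and SI. On the linear relaxation of the constraints on $x$, they imply every inequality that is linear in $f$ and valid for all concave $f$. We separate them exactly in $O((n+dk)\log n)$ time, where $d$ is the number of distinct weights (Theorem 2.1.5).
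2. We characterize the weights for which they describe $\operatorname{conv}(\mathcal P)$ for all $f$. For $2\le k<n$, we also characterize the functions for which they do so for all weights (Theorem 2.2.4). The case $d=1$ recovers the theorem of [13], including its running time.
3. If $f$ is nondecreasing and $f(0)\ge0$, they approximate the convex envelope at every point within the factor
$$\rho_k=\frac{1}{1-(1-1/k)^k}<1.582,$$
whatever the weights. No smaller factor holds, for any $k$ (Theorem 2.3.5).

We also extend the polyhedral statements to disjoint cardinality constraints. We do not obtain a complete description of $\operatorname{conv}(\mathcal P)$ for all $a$ and $f$ at once. Theorem 2.2.4 shows that any such description needs coefficients that are nonlinear in $f$.

We end this section with related work. Linear optimization over $\mathcal P$ takes polynomial time [5, 9], so the hull can in principle be separated by the ellipsoid method. For general weights, [13] gives lifted inequalities (LI), which have no constant-factor guarantee (Remark 2.3.6). The closest later work is that of Yu and Küçükyavuz [14]. They derive facets for two distinct weights and the full hull for two weights with $k=2$, and they state the general description as an open problem. Their exact result is not contained in ours. Qian, Li, Chen and Dai [10] describe the hull under disjoint constraints with right-hand side one. We are not aware of an earlier closed-form family with a constant-factor guarantee for arbitrary weights.

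Several of our tools are borrowed. Writing a concave function as a mixture of the functions $\min\{t,b\}$ is standard [12], and Goel and Estrin [4] used it to find one solution that is good for all concave costs. The function $L$ below encodes a least upper bound in the convex order [8]. Lemmas 2.2.1 and 2.3.1 are feasibility statements for preemptive schedules in the style of Horn [6]. The number $\rho_k$ is the optimal competitive ratio for preemptive online scheduling, due to Chen, van Vliet and Woeginger [2], and our tight example adapts the geometric job sequence known from that problem. The eviction rule in the Appendix is in the spirit of bounded migration [11].

## 2 Valid Inequalities for $\operatorname{conv}(\mathcal P)$

Throughout, $f$ is continuous and concave on $\mathbb R_+$, and $N=\{1,\dots,n\}$. We assume $a\ne0$ and number the items so that $a_1\ge\dots\ge a_n\ge a_{n+1}:=0$. Write $a(S)=\sum_{i\in S}a_i$, and define $x(S)$ likewise. Put $t^+=\max\{t,0\}$, $A=a_1+\dots+a_k$ and $g_b(t)=\min\{t,b\}$. Let $X=\{x\in[0,1]^n:e'x\le k\}$.

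We have $\operatorname{conv}(\mathcal P)=\{(w,x):x\in X,\ w\ge\varphi_f(x)\}$, where the convex envelope is

$$\varphi_f(x)=\min\Big\{\sum_{|S|\le k}P(S)f(a(S)):\ P\ge0,\ \sum_SP(S)=1,\ \sum_{S\ni i}P(S)=x_i\ \ \forall i\Big\}. \tag{2}$$

We use two elementary facts. First, $X$ is an integral polytope and $f$ is concave, so every step function $z:[0,1]\to X$ with $\int_0^1z=x$ satisfies

$$\varphi_f(x)\le\int_0^1f(a'z(t))\,dt. \tag{3}$$

Second, on any finite subset of $\mathbb R_+$, piecewise linear interpolation gives a finite representation

$$f(t)=\alpha+\beta t+\sum_b\mu_bg_b(t),\qquad b,\mu_b\ge0. \tag{4}$$

If the subset lies in $[0,A]$, $f(0)\ge0$ and $f$ is nondecreasing on $[0,A]$, we can take $\alpha\ge0$ and $\beta=0$.

### 2.1 Arbitrary weights: Interpolation inequalities

For $I\subseteq N$ and $\theta\in\{a_1,\dots,a_{n+1}\}$, define

$$b(I,\theta)=a(I)+(k-|I|)\theta,\qquad D_{I,\theta}(x)=\sum_{i\notin I}(a_i-\theta)^+x_i+\sum_{i\in I}(\theta-a_i)^+(1-x_i).$$

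Choose pairs $(I_j,\theta_j)$, $j=1,\dots,m$, whose *knots* $b_j=b(I_j,\theta_j)$ satisfy $0=:b_0<b_1<\dots<b_m$ and $b_m\ge A$. Let $\sigma_j=(f(b_j)-f(b_{j-1}))/(b_j-b_{j-1})$. The corresponding *interpolation inequality* is

$$f(0)+\sigma_1a'x-\sum_{j=1}^{m-1}(\sigma_j-\sigma_{j+1})D_{I_j,\theta_j}(x)\le w. \tag{5}$$

With $\theta_j=0$ and $I_j$ the successive initial segments of a permutation of the items of positive weight, (5) is an EPI. For identical weights, keeping only the segments of sizes $1,\dots,i_0$ and $k$ gives the SI with critical index $i_0$.

**Lemma 2.1.1.** *Inequality (5) is valid for $\mathcal P$.*

*Proof.* For $x\in X$ we have

$$a'x-b(I,\theta)=\sum_{i\notin I}(a_i-\theta)x_i+\sum_{i\in I}(\theta-a_i)(1-x_i)+\theta(e'x-k).$$

Hence $(a'x-b(I,\theta))^+\le D_{I,\theta}(x)$. On $[0,b_m]$, $f$ is at least its interpolant

$$\bar f(t)=f(0)+\sigma_1t-\sum_{j<m}(\sigma_j-\sigma_{j+1})(t-b_j)^+. \tag{6}$$

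Since $\sigma_j\ge\sigma_{j+1}$ and $a'x\le A\le b_m$, the left side of (5) is at most $\bar f(a'x)\le f(a'x)$. ∎

To separate (5), fix $x\in X$. For $u\in[0,1]$ let $\ell_i(u)=(x_i+u-1)^+$ and $h_i(u)=\min\{x_i,u\}$, and define

$$K(u)=\{y:\ell(u)\le y\le h(u),\ e'y\le ku\},\qquad L(u)=\max_{y\in K(u)}a'y,\qquad R(u)=a'x-L(u).$$

Note that $ux\in K(u)$, $K(1)=\{x\}$, and the set $\{(u,y):y\in K(u)\}$ is convex. For $0\le j\le n$ put

$$U_j(u)=\sum_{i\le j}h_i(u),\qquad V_j(u)=ku-\sum_{i>j}\ell_i(u),\qquad Y_j=\min\{U_j,V_j\},$$

and let $y_j(u)=Y_j(u)-Y_{j-1}(u)$ for $j\in N$. The *pivot* $p=p(u)$ is the least $j$ with $U_j(u)>V_j(u)$, or $n+1$ if there is none. Set

$$I(u)=\{i<p:x_i>u\}\cup\{i>p:x_i>1-u\}.$$

**Lemma 2.1.2.**

*(a) Each $Y_j$ is concave and piecewise linear, with slopes in $\{0,\dots,k\}$, $Y_j(0)=0$ and $Y_j(1)=x_1+\dots+x_j$.*

*(b) We have $y(u)\in K(u)$, $x-y(u)\in(1-u)X$, and $L(u)=a'y(u)=\sum_j(a_j-a_{j+1})Y_j(u)$.*

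*(c) We have $y_i=h_i$ for $i<p$ and $y_i=\ell_i$ for $i>p$. If $p\le n$, then $e'y(u)=ku$. Moreover,*

$$L(u)=b(I(u),a_p)\,u+D_{I(u),a_p}(x).$$

*Proof.* Since $\ell(u)\le ux$, we have $V_0\ge0=U_0$, so $Y_0=0$.

(a) Both $U_j$ and $V_j$ are concave with integer slopes. The end values follow from $x\in X$. The bounds $Y_j(u)\le ku$ and $Y_j(u)\le U_j(u)\le Y_j(1)$ confine the slopes to $[0,k]$.

(b) From $U_j-U_{j-1}=h_j$ and $V_j-V_{j-1}=\ell_j$ we get $\ell_j\le y_j\le h_j$. Also $e'y(u)=Y_n(u)\le ku$, so $y(u)\in K(u)$. The first $j$ coordinates of any point of $K(u)$ sum to at most $Y_j(u)$, so summation by parts shows that $y(u)$ is optimal. Applying the same bound to $ux$ gives $e'y(u)\ge u\,e'x$. Together with $\ell\le y\le x$, this yields $x-y(u)\in(1-u)X$.

(c) The difference $U_j-V_j$ is nondecreasing in $j$. Thus $Y_j=U_j$ for $j<p$ and $Y_j=V_j$ for $j\ge p$, which gives the first claims. It follows that $L(u)=a_pku+\sum_i(a_i-a_p)y_i(u)$. Substituting the values of $y_i$ gives the formula. ∎

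So $L$ is concave and piecewise linear, with $L(0)=0$, $L(1)=a'x$, and slopes in $[0,A]$. Define

$$T_f(x)=\int_0^1f(L'(u))\,du. \tag{7}$$

**Proposition 2.1.3.** *For every $x\in X$, some inequality (5) has left side $T_f(x)$ at $x$. It can be found with $O((n+dk)\log n)$ arithmetic operations and evaluations of $f$.*

*Proof.* By Lemma 2.1.2(c), each linear part of $L$ lies on a line $u\mapsto b(I,\theta)u+D_{I,\theta}(x)$. Take the positive slopes of $L$ as knots, with these pairs. If $A$ is not a slope, append the knot $A=b(\{1,\dots,k\},0)$. For $j<m$, concavity gives

$$\int_0^1(L'-b_j)^+=\max_u\,(L(u)-b_ju)=D_{I_j,\theta_j}(x).$$

Since $f=\bar f$ at every slope of $L$, integrating (6) at $t=L'(u)$ proves the first claim.

For the running time, group equal weights into classes and let $J=\{j:a_j>a_{j+1}\}$. The value $\theta=a_p$ is determined by the least $j\in J$ with $U_j>V_j$, and is zero if there is none. Items of weight $\theta$ affect neither $b(I,\theta)$ nor $D_{I,\theta}$.

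Sort the points $x_i$ and $1-x_i$, and sweep $u$ from $0$ to $1$. Maintain the current affine formulas for the sums of $h_i$ and of $\ell_i$ over each class. Maintain also their plain and $a$-weighted totals over the classes before and after the pivot class. These data give, in constant time, the slope of $L$ and the next point at which the pivot class changes. They are updated in constant time at each sorted point, and whenever the pivot moves to an adjacent class.

After initialization, each such move occurs at a point where, for some $j\in J$, the inequality $U_j>V_j$ holds on one side and fails on the other. This point is a kink of $Y_j$. Indeed, if $Y_j$ were linear near it, then the concave functions $U_j,V_j\ge Y_j$, each equal to $Y_j$ on one side, would both equal $Y_j$ on both sides. Each $Y_j$ has at most $k$ kinks. Hence the sweep takes $O(n+dk)$ time, and $L$ has at most $dk+1$ slopes.

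For each knot $b_j$ with $j<m$, record a point $u_j$ at which its pair occurs, and let $\mu_j=\sigma_j-\sigma_{j+1}$. The coefficient of $x_i$ in (5) is

$$\sigma_1a_i-\sum_{j:\ \theta_j<a_i,\ u_j\ge x_i}\mu_j(a_i-\theta_j)+\sum_{j:\ \theta_j>a_i,\ u_j>1-x_i}\mu_j(\theta_j-a_i).$$

These are planar dominance sums. A balanced search tree computes all of them in $O((n+dk)\log n)$ time. The constant term then follows from the value $T_f(x)$. ∎

**Proposition 2.1.4.** *For $b\ge0$ and $x\in X$,*

$$\varphi_{g_b}(x)=T_{g_b}(x)=\min_{0\le u\le1}\{bu+R(u)\}. \tag{8}$$

*Proof.* The second equality holds because $L'$ is nonincreasing. Lemma 2.1.1 and Proposition 2.1.3 give $T_{g_b}\le\varphi_{g_b}$. For any $u$, we have $y(u)\in uX$ and $x-y(u)\in(1-u)X$. Apply (3) to this decomposition, bounding $g_b$ by $b$ on the first part and by its argument on the second. This gives $\varphi_{g_b}(x)\le bu+R(u)$. ∎

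Fix $a$ and $k$. A *linear rule* is an inequality $\pi_0(f)+\pi(f)'x\le w$ in which each coefficient is a fixed finite linear combination of values of $f$, and which is valid for $\mathcal P$ for every concave $f$. The inequalities (5) are linear rules. So are EPI, SI and the approximately lifted inequalities LI of [13].

**Theorem 2.1.5.** *Let $a\ge0$, let $f$ be concave, and let $x\in X$. The following are equivalent: $(w,x)$ satisfies every linear rule; $(w,x)$ satisfies every interpolation inequality; $w\ge T_f(x)$. A most violated interpolation inequality, if one exists, can be found in $O((n+dk)\log n)$ time.*

*Proof.* By Proposition 2.1.3, it suffices to show that $\pi_0(f)+\pi(f)'x\le T_f(x)$ for every linear rule. Both sides are linear in $f$ and use finitely many of its values. By (4), it is enough to treat affine functions and the functions $g_b$. For these, $T_f(x)=\varphi_f(x)$, by (7) and (8) respectively, so the claim follows from validity. ∎

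### 2.2 Exact cases: A complete classification

By Theorem 2.1.5, the constraints $x\in X$ and (5) describe $\operatorname{conv}(\mathcal P)$ exactly when $T_f=\varphi_f$. To prove such an equality we construct a solution of (2). A *schedule* for $J\subseteq N$ is a step function $S(u)\subseteq J$ on $[0,1]$ that contains each $i\in J$ for a total length $x_i$. Identities between step functions are understood up to finitely many points.

**Lemma 2.2.1.** *Let $c$ be a nonnegative integer-valued step function on $[0,1]$. If $x(Q)\le\int_0^1\min\{c,|Q|\}$ for all $Q\subseteq J$, then $J$ has a schedule with $|S(u)|\le c(u)$.*

*Proof.* Let $c$ take the value $c_s$ on an interval of length $\tau_s$. Build a network with capacity $x_i$ from the source to $i$, capacity $\tau_s$ from $i$ to $s$, and capacity $c_s\tau_s$ from $s$ to the sink. The hypothesis says that the minimum cut has value $x(J)$. In a maximum flow, the vector entering $s$, divided by $\tau_s$, lies in the integral polytope $\{z\in[0,1]^J:e'z\le c_s\}$. Subdivide interval $s$ according to a decomposition of this vector into vertices. ∎

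**Proposition 2.2.2.** *Suppose that $k\in\{1,n\}$, or that the positive numbers among $a_2,\dots,a_n$ are all equal. Then for every $x\in X$ there is a schedule for $N$ with $|S(u)|\le k$ and $a(S(u))=L'(u)$.*

*Proof.* If $k=n$, then $y=h$, and we take $S(u)=\{i:x_i>u\}$. If $k=1$, Lemma 2.1.2(a) gives $Y_j(u)=\min\{u,x_1+\dots+x_j\}$, and we schedule the items one after another.

In the remaining case, let $a_m$ be the last positive weight and put $\eta=Y_m'$. Since $Y_1(u)\le u$, Lemma 2.1.2(a) gives $Y_1(u)=\min\{x_1,u\}$. Writing $\chi$ for the indicator of $[0,x_1)$, we obtain

$$L'=a_1\chi+a_m(\eta-\chi).$$

We have $\eta\ge\chi$, because $Y_m(u)\le U_m(u)<Y_m(1)$ for $u<x_1$. We schedule item 1 on $[0,x_1)$.

Since $\eta$ is nonincreasing, for each $Q\subseteq\{1,\dots,m\}$ there is a $u$ with

$$\int_0^1\min\{\eta,|Q|\}=|Q|u+Y_m(1)-Y_m(u)\ge|Q|u+\sum_{i\le m}(x_i-u)^+\ge x(Q). \tag{9}$$

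Let $c=\eta-\chi$ and $Q\subseteq\{2,\dots,m\}$, and put $q=|Q|$. If $\eta>q$ throughout $[0,x_1)$, then $\min\{c,q\}=\min\{\eta,q\}$. Otherwise $\eta\le q$ on $[x_1,1]$, and $\min\{c,q\}=\min\{\eta,q+1\}-\chi$. Applying (9) to $Q$ or to $Q\cup\{1\}$ verifies the hypothesis of Lemma 2.2.1. So the items $2,\dots,m$ have a schedule of size at most $c$. Its size is exactly $c$, since $\int c=x_2+\dots+x_m$.

Finally, $k-\eta$ is nondecreasing. So for each $Q\subseteq\{m+1,\dots,n\}$ there is a $u$ with

$$\int_0^1\min\{k-\eta,|Q|\}=ku-Y_m(u)+|Q|(1-u)\ge\sum_{i>m}\ell_i(u)+|Q|(1-u)\ge x(Q).$$

Hence the items of weight zero have a schedule of size at most $k-\eta$. The union of the three schedules is as required. ∎

**Lemma 2.2.3.** *Let $2\le k<n$ and $a_2>a_l>0$. Let $C\subseteq N\setminus\{1,2,l\}$ have size $k-2$, and put $g(t)=f(a(C)+t)$. Let $x$ equal $1$ on $C$, let $x_1=x_2=1/3$ and $x_l=2/3$, and let $x$ vanish elsewhere. Then $3(\varphi_f(x)-T_f(x))$ equals*

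$$\min\{\,2g(a_l)-g(0)-g(2a_l),\ \ g(a_1+a_l)+g(a_2+a_l)-g(2a_l)-g(a_1+a_2)\,\}. \tag{10}$$

*Proof.* Every point of $K(u)$ equals $u$ on $C$. On the three thirds of $[0,1]$, an optimal $(y_1,y_2,y_l)$ is $(u,u,0)$, $(\frac13,\frac13,2u-\frac23)$ and $(\frac13,\frac13,\frac23)$, respectively. Hence $3T_f(x)=g(a_1+a_2)+g(2a_l)+g(0)$.

After removing $C$, a solution of (2) is a distribution on the subsets of $\{1,2,l\}$ of size at most two. Put $s=P(\{1,2\})\in[0,\frac13]$. The marginals give $P(\{l\})=2s+P(\{1\})+P(\{2\})$. Replacing equal masses on $\{i\}$ and $\{l\}$ by masses on $\{i,l\}$ and $\emptyset$ does not increase the cost. So we may assume that $P(\{l\})=2s$ and $P(\{1,l\})=P(\{2,l\})=P(\emptyset)=\frac13-s$. The cost is affine in $s$, and its two endpoints give (10). ∎

**Theorem 2.2.4.**

*(i) Fix $a$ and $k$. The constraints $x\in X$ and (5) describe $\operatorname{conv}(\mathcal P)$ for every concave $f$ if and only if $k\in\{1,n\}$ or the positive numbers among $a_2,\dots,a_n$ are all equal. In all other cases they fail to do so for every strictly concave $f$.*

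*(ii) Fix $f$ and $2\le k<n$. They describe $\operatorname{conv}(\mathcal P)$ for every $a\ge0$ if and only if $f$ is the minimum of two affine functions on $\mathbb R_+$.*

*Proof.* (i) The schedule of Proposition 2.2.2 is a solution of (2) of cost $T_f(x)$, which proves sufficiency. In all other cases Lemma 2.2.3 applies, and both terms of (10) are positive when $f$ is strictly concave.

(ii) A minimum of two affine functions has the form $\alpha+\beta t+\mu g_b(t)$ with $\mu\ge0$, so sufficiency follows from (8). For any other $f$, let $[0,s]$ be the largest initial interval on which $f$ is affine, possibly with $s=0$. Then $f$ is not affine on $[s,\infty)$. Choose $2a_3$ slightly larger than $s$, choose $a_1=a_2$ large, and set the other weights to zero. Then $f$ is affine on neither $[0,2a_3]$ nor $[2a_3,2a_1]$, so both terms of (10) are positive. ∎

### 2.3 General case: The sharp approximation factor

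We now construct a solution of (2) that is nearly optimal for all nondecreasing concave costs at once. The path $y(u)$ cannot be followed directly, for two reasons: a coordinate may decrease, and a coordinate may grow faster than rate one. Lemma 2.3.2 removes the first obstacle. Slowing the path down by the factor $\rho_k$ removes the second.

**Lemma 2.3.1.** *Let $r:[0,1]\to\mathbb R^n$ be continuous and piecewise linear, with all coordinate slopes in $[0,1]$. Suppose that $r(0)=0$, $r(1)=x$ and $e'r(t)\le kt$ for all $t$. Then there is a step function $z:[0,1]\to X$ with $\int_0^1z=x$ and $\int_0^tz\ge r(t)$ for all $t$.*

*Proof.* Let $0=t_0<\dots<t_M=1$ be the breakpoints of $r$, and put $\tau_s=t_s-t_{s-1}$. Consider vectors $z^1,\dots,z^M\in[0,1]^n$ whose partial sums $Z_s=\sum_{j\le s}\tau_jz^j$ satisfy

$$Z_s\ge r(t_s),\qquad e'Z_s\le kt_s,\qquad Z_M=x.$$

The slopes of $r$ form one such choice. Take a choice that minimizes $\sum_ss\,\tau_s\,e'z^s$.

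Suppose that $e'z^s>k$ for some $s$. Since $e'Z_s\le kt_s$, there is a largest $q<s$ with $e'z^q<k$. Then $e'Z_j<kt_j$ for $q\le j<s$, and some $i$ has $z_i^s>z_i^q$. Moving a small amount of item $i$ from interval $s$ to interval $q$ preserves the constraints and lowers the objective, a contradiction. Thus every $z^s$ lies in $X$. The bound between breakpoints follows by linearity. ∎

**Lemma 2.3.2.** *Let $x\in X$ be rational. There is a continuous piecewise linear path $v(u)\in K(u)$, $0\le u\le1$, with all coordinate slopes in $[0,k]$, such that*

$$a'(x-v(u))\le\rho_kR(u)\qquad\text{for }0\le u\le1/\rho_k.$$

*Proof.* See the Appendix. ∎

**Proposition 2.3.3.** *Let $x\in X$ be rational and put $\rho=\rho_k$. There is a step function $z:[0,1]\to X$ with $\int_0^1z=x$ and*

$$\int_{\rho u}^1a'z(t)\,dt\le\rho R(u)\qquad\text{for }0\le u\le1/\rho. \tag{11}$$

*Proof.* For $k=1$, use Proposition 2.2.2. For $k\ge2$, take $v$ from Lemma 2.3.2 and define

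$$r_i(t)=\max\Big\{\ell_i(t),\ \max_{0\le u\le1}\big[v_i(u)-(\rho u-t)^+\big]\Big\}.$$

The inner maximum is attained at $u=t/\rho$ or at a breakpoint or endpoint of $v$, so $r_i$ is piecewise linear. It is a maximum of nondecreasing 1-Lipschitz functions of $t$, so its slopes lie in $[0,1]$. Also $r(0)=0$ because $v_i(u)\le u$, and $r(1)=x$.

We claim that $e'r(t)\le kt$. Fix $t$ and let $\xi=1-1/k$. For $j=0,\dots,k-1$ put

$$u_j=\frac{t}{\rho\xi^j},\qquad \nu_j=\frac{\rho\xi^j}{k}.$$

Then $\sum_j\nu_j=1$ and $\sum_j\nu_ju_j=t$. By convexity, $W=\sum_j\nu_jv(\min\{u_j,1\})$ lies in $K(t')$ for some $t'\le t$. Moving along the segment from $(t',W)$ to $(1,x)$, we find $\overline W\in K(t)$ with $\overline W\ge W$.

If $u<u_0$, then $v_i(u)\le W_i$ by monotonicity. Otherwise let $j$ be the largest index with $u_j\le u$. In $v_i(u)-W_i$, bound the terms before $j$ using $v_i(u)\le u$, the term $j$ using the slope bound $k$, and the later terms by zero. This gives

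$$v_i(u)-W_i\le u\sum_{l<j}\nu_l+\nu_jk(u-u_j)=\rho(1-\xi^j)u+\rho\xi^j(u-u_j)=\rho u-t.$$

Since also $\overline W\ge\ell(t)$, we obtain $r(t)\le\overline W$. This proves the claim.

Lemma 2.3.1 now gives a function $z$ with $\int_0^{\rho u}z\ge r(\rho u)\ge v(u)$ for $u\le1/\rho$. Then (11) follows from Lemma 2.3.2. ∎

**Proposition 2.3.4.** *For every $k\ge2$ and $n=2k-1$, there are instances, with $f$ nondecreasing and $f(0)=0$, in which $\varphi_f(x)/T_f(x)$ is at least any prescribed number below $\rho_k$.*

*Proof.* Place $k$ items at level $0$, and one item at each level $1,\dots,k-1$. Let $M>1$. An item at level $j$ has weight $M^{-j}$ and coordinate $u_j=\frac12(1-1/k)^{k-1-j}$. By induction, the coordinates at levels $0,\dots,j$ sum to $ku_j$. In particular $e'x=k/2$. Let

$$f(t)=\sum_{j=0}^{k-1}\min\{M^jt,1\}.$$

If $S\ne\emptyset$, $|S|\le k$ and the least level in $S$ is $j$, then $f(a(S))\ge k-j\ge|S|$. Hence $\varphi_f(x)\ge k/2$.

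On the other hand, $\ell(u_j)=0$. So the restriction of $x$ to the levels $0,\dots,j$ lies in $K(u_j)$, and $R(u_j)\le M^{-j-1}k/2$. By (8),

$$T_f(x)\le\sum_j\big(u_j+M^jR(u_j)\big)\le\frac{k}{2\rho_k}+\frac{k^2}{2M}.$$

Now let $M\to\infty$. ∎

**Theorem 2.3.5.** *Let $a\ge0$ be arbitrary. Let $f$ be concave, nondecreasing on $[0,A]$, and satisfy $f(0)\ge0$. Then*

$$T_f(x)\le\varphi_f(x)\le\rho_kT_f(x)\qquad\text{for all }x\in X.$$

*In particular, if $x\in X$ and $(w,x)$ satisfies all inequalities (5), then $(\rho_kw,x)\in\operatorname{conv}(\mathcal P)$. For every $k$, no family of linear rules achieves a smaller factor for all such instances.*

*Proof.* The first inequality is validity. Both $T_f$ and $\varphi_f$ are maxima of finitely many affine functions, so for the second we may assume that $x$ is rational. Take $z$ from Proposition 2.3.3. For $b\ge0$ and $u\le1/\rho_k$,

$$\int_0^1g_b(a'z)\le b\rho_ku+\int_{\rho_ku}^1a'z\le\rho_k(bu+R(u)).$$

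For $u>1/\rho_k$ the same bound holds, because the integral is at most $b$. By (8), $\int g_b(a'z)\le\rho_kT_{g_b}(x)$. Apply (4), with $\alpha\ge0$ and $\beta=0$, to the finitely many values of $a'z$ and $L'$. Then (3) gives $\varphi_f(x)\le\rho_kT_f(x)$.

Sharpness is trivial for $k=1$. For $k\ge2$ it follows from Proposition 2.3.4 and Theorem 2.1.5. ∎

**Remark 2.3.6.** EPI and the lifted inequalities of [13] admit no constant factor. Take $k=2$, $a=e$, $f=g_1$ and $x=(2/n)e$. Then $\varphi_f(x)=1$, while each of these inequalities reads $x_i\le w$ for some $i$ and gives only $2/n$.

### 2.4 Extension: Disjoint cardinality constraints

Let $N$ be partitioned into blocks $N_s$. Replace $e'x\le k$ in $\mathcal P$ and $X$ by the constraints $x(N_s)\le k_s$, where $1\le k_s\le|N_s|$. Choose one pair $(I,\theta)$ in each block, and define $b$ and $D$ as the sums of the blockwise quantities. Likewise, let $A$, $L$ and $R$ be the blockwise sums. Define (5) and (7) with these data.

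**Corollary 2.4.1.** *In this setting the equivalences of Theorem 2.1.5 hold. The inequalities describe the convex hull for every concave $f$ if and only if every block satisfies the condition of Theorem 2.2.4(i). If $f$ is nondecreasing on $[0,A]$ and $f(0)\ge0$, then $\varphi_f\le\rho\,T_f$, where $\rho=\max_s\rho_{k_s}$.*

*Proof.* The bound $(a'x-b)^+\le D(x)$ and the formula for $L$ in Lemma 2.1.2(c) are preserved under summation over blocks. The blockwise vectors $y(u)$ concatenate to a vector with $y(u)\in uX$ and $x-y(u)\in(1-u)X$. These are the only facts used for validity, for the first claim of Proposition 2.1.3, and for (8). So the equivalences follow as before.

If every block satisfies the condition, the union of the schedules from Proposition 2.2.2 has weight $L'$. If some block does not, apply Lemma 2.2.3 in that block and set $x=0$ elsewhere.

Finally, concatenate the functions $z$ of Proposition 2.3.3. Each block satisfies (11) with the larger constant $\rho$ as well. Summing gives (11) for the whole vector, and the proof of Theorem 2.3.5 applies. ∎

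When all $k_s=1$, this gives another form of the hull description of Qian et al. [10].

## Appendix: Proof of Lemma 2.3.2

The path $y$ decreases only when the pivot gives way to items that are at least as heavy. We carry out some of these exchanges and postpone the others. We then take the largest monotone path below the result, and show that the total loss is at most $\frac25R(u)$.

**Step 1: where $y$ decreases.** Put $s_i=1-x_i$ and $\bar u=19/27$. Divide $[0,1]$ into finitely many *pieces* with rational endpoints, such that $\ell$ and $h$ are linear on each piece and $p$ and $I=I(u)$ are constant in its interior. Include among the endpoints $\bar u$ and all points $\bar u-s_i$ that lie in $[0,1]$.

By Lemma 2.1.2, on a piece we have $y_i'=1$ for $i\in I$, and $y_p'=k-|I|$ if $p\le n$. All other slopes are zero, and $e'y'\le k$. Call a piece *retreating* if $p\le n$ and $\delta:=|I|-k>0$.

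Consider a retreating piece with left endpoint $u_0$, and let $H=\{i\in I:i<p\}$. Since $x-y(u_0)\in(1-u_0)X$,

$$k(1-u_0)\ge\sum_{i\in I}(x_i-y_i(u_0))=|I|(1-u_0)-\sum_{i\in H}s_i.$$

Thus $\sum_{i\in H}s_i\ge\delta(1-u_0)$. The rational numbers $\delta_i=\delta s_i/\sum_{j\in H}s_j$, $i\in H$, therefore satisfy

$$\sum_{i\in H}\delta_i=\delta,\qquad \delta_i\le\frac{s_i}{1-u_0}<1. \tag{12}$$

Consequently $|H|\ge\delta+1\ge2$ and $|I\setminus H|\le k-1$.

Inside the piece, $y_i(u)=u$ for $i\in H$, and $y_p(u)>0$ because $y_p$ is strictly decreasing and nonnegative. So $2u<e'y(u)=ku$. Hence for $k\le2$ there is no retreating piece, and $v=y$ proves the lemma.

From now on let $k\ge3$. Then $\rho_k\ge\rho_3=27/19>7/5$. It suffices to construct $v$ with $a'(x-v(u))\le\frac75R(u)$ on $[0,\bar u]$.

**Step 2: an exchange process.** Choose a positive integer $M$ that clears the denominators of $x$, of the endpoints, of the values of $y$ at the endpoints, and of each $\delta_i$ times the length of its piece. Item $i$ has *tokens* $(i,l)$, $1\le l\le Mx_i$, each of weight $\omega(i,l)=a_i$. A token $(i,l)$ is *safe* if $l>M\ell_i(\bar u)$.

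At an endpoint $u\le\bar u$, let $B=\{(i,l):l\le My_i(u)\}$. We realize the change of $B$ across a piece of length $\lambda$ by a fixed sequence of moves. On a non-retreating piece, every move *inserts* one token. On a retreating piece, for each $i\in H$, exactly $M\delta_i\lambda$ of the tokens that item $i$ gains enter by *swaps*, each of which removes a token of item $p$. All other incoming tokens enter by insertions.

On a retreating piece, an incoming token $(i,l)$ with $i\in H$ has $l>Mu_0$. Since $y_i(u)\le u$ for all $u$, this token has never been in $B$ before. It is at least as heavy as the tokens of item $p$, and it is safe if $u_0\ge\bar u-s_i$.

Alongside $B$ we maintain a random collection of disjoint pairs $(\alpha,\beta)$ of tokens, initially empty. In each pair, $\alpha\notin B$, $\beta\in B$, $\beta$ is safe, and $\omega(\alpha)\le\omega(\beta)$. Let $C$ be the set obtained from $B$ by replacing each such $\beta$ with its partner $\alpha$. Define

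$$\psi(\alpha,\beta)=\Big(1-\frac{\omega(\beta)}{3\omega(\alpha)}\Big)^+,$$

with $\psi=0$ if $\omega(\alpha)=0$. The pairs are updated as follows.

- *Insertion of $\gamma$.* If there is a pair $(\gamma,\beta)$, dissolve it, so that $C$ gains $\beta$. Otherwise $C$ gains $\gamma$.
- *Swap removing $\gamma$ and bringing in $\beta$.* If there is a pair $(\alpha,\gamma)$, dissolve it; otherwise put $\alpha=\gamma$. In both cases $\omega(\alpha)\le\omega(\beta)$. If $\beta$ is safe, form the pair $(\alpha,\beta)$ with probability $\psi(\alpha,\beta)$, which leaves $C$ unchanged. If the pair is not formed, $C$ drops $\alpha$ and gains $\beta$.

At each endpoint $u\le\bar u$, let $M\tilde y_i(u)$ be the expected number of tokens of item $i$ in $C$. Interpolate linearly on the pieces.

**Step 3: properties of $\tilde y$.** We establish four properties on $[0,\bar u]$.

*(a) $\tilde y(u)\in K(u)$.* At an endpoint we have $|C|=|B|$. Every token of $C$ has been in $B$, so $\tilde y\le h$. The tokens with $l\le M\ell_i(u)$ are in $B$ and are not safe, so they lie in $C$. Between endpoints, use convexity.

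*(b) $\tilde y_i'\le k$.* Each move adds at most one token to $C$, and a non-retreating piece has at most $Mk\lambda$ moves. On a retreating piece, a move that brings in a token of an item of $H$ adds that same token to $C$, or nothing. Each item of $H$ has $M\lambda$ such moves, and there are at most $M(k-1)\lambda$ other moves in total. So no item gains more than $Mk\lambda$ tokens.

*(c) $a'(y-\tilde y)\le\frac13a'(h-y)$.* By linearity it suffices to check the endpoints. There $Ma'(y-\tilde y)$ is the expected sum of $\omega(\beta)-\omega(\alpha)$ over the pairs.

Fix a token $\alpha$ that has been in $B$ but is not in $B$ now. It has only one possible partner $\beta$, and this partner is not random: start with the token that replaced $\alpha$ when it last left $B$, and follow the successive swaps. The pair can only have been formed at the swap that brought in $\beta$, so it is present with probability at most $\psi(\alpha,\beta)$. Since $(1-t/3)(t-1)\le1/3$ for all $t$,

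$$\psi(\alpha,\beta)\,(\omega(\beta)-\omega(\alpha))\le\omega(\alpha)/3.$$

The tokens $\alpha$ in question have total weight at most $Ma'(h-y)$, which proves (c).

*(d) A bound on decreases.* The set $C$ loses tokens only at swaps. A swap that brings in $\beta$ drops weight at most $\omega(\beta)$. If $\beta$ is safe, the expected weight dropped is at most $\omega(\beta)/3$. Let $c_i(t)=1$ for $t<\bar u-s_i$ and $c_i(t)=1/3$ otherwise. An item $i$ belongs to $H$ only while $t<x_i$. So by (12), in the interior of every piece,

$$\sum_ja_j\,(-\tilde y_j'(t))^+\le\sum_{i:\,x_i>t}a_i\,c_i(t)\frac{s_i}{1-t}. \tag{13}$$

**Step 4: an integral estimate.** We claim that for $u<x_i$,

$$\Gamma:=\int_u^{x_i}c_i(t)\frac{s_i}{1-t}\,dt\le\frac25(x_i-u). \tag{14}$$

This is clear if $s_i=0$. It is also clear if $u\ge\bar u-s_i$, because the integrand is then at most $1/3$.

Otherwise put $\varepsilon=1-\bar u=8/27$ and $\zeta=(1-u)/s_i$. Then $\zeta>1+\varepsilon/s_i\ge1+\varepsilon\zeta$, so $\zeta>27/19>1.4$. Direct integration gives

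$$\Gamma=s_i\Big[\ln\zeta-\tfrac23\ln(1+\varepsilon/s_i)\Big]\le s_iG(\zeta),\qquad G(\zeta):=\ln\zeta-\tfrac23\ln(1+\varepsilon\zeta).$$

The derivative $G'(\zeta)=(1+\varepsilon\zeta/3)/(\zeta(1+\varepsilon\zeta))$ is decreasing, so $G$ is concave. Moreover,

$$G(2)=\ln2-\tfrac23\ln\tfrac{43}{27}<0.385,\qquad 0.375<G'(2)=\tfrac{97}{258}<0.4.$$

The tangent at $2$ gives $G(\zeta)\le0.385+0.4(\zeta-2)$ for $\zeta\ge2$, and $G(\zeta)\le0.385-0.375(2-\zeta)$ for $1.4\le\zeta\le2$. In both ranges $G(\zeta)\le0.4(\zeta-1)$. Since $s_i(\zeta-1)=x_i-u$, this proves (14).

**Step 5: the monotone path.** For $u\le\bar u$ define

$$v_i(u)=\min_{u\le t\le\bar u}\tilde y_i(t).$$

The function $\ell$ is nondecreasing, so (a) gives $\ell(u)\le v(u)\le\tilde y(u)$, and hence $v(u)\in K(u)$. Each $v_i$ is continuous, piecewise linear and nondecreasing. By (b), its slopes are at most $k$.

The difference $\tilde y_i(u)-v_i(u)$ is at most the total decrease of $\tilde y_i$ on $[u,\bar u]$. So (13) and (14) give

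$$a'(\tilde y(u)-v(u))\le\frac25\sum_ia_i(x_i-u)^+=\frac25\,a'(x-h(u)).$$

Combining this with (c), we obtain on $[0,\bar u]$

$$a'(x-v)\le R+\frac13a'(h-y)+\frac25a'(x-h)\le\frac75R.$$

Finally, extend $v$ linearly from $v(\bar u)$ to $v(1)=x$. The extension stays in $K(u)$ by convexity. Its slopes lie in $[0,1]$, because $\ell(\bar u)\le v(\bar u)\le x$. ∎
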